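# Signaling over Sparse Doubly-Selective Channels: The Rate Limit of All Linear Waveforms under Groupwise Equalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multicarrier methods for sparse doubly-selective channels rely on waveforms that approximately diagonalize the channel. This paper determines how much rate that strategy can deliver. The setting is the discrete delay-Doppler model with spread factor $\Delta<1$, signal-to-noise ratio (SNR) $\rho$, and uncorrelated scattering of uniform average power. Symbols are equalized in fixed groups of at most $b$, and the other groups are treated as noise with their average covariance. For packets that resolve enough delays and Doppler shifts (a number polynomial in $b$ and $\log\rho$), an explicit upper bound is proved for every linear waveform. No lattice structure, orthogonality, conditioning or equality of powers is assumed. For Rayleigh channels of any sparsity, the bound is attained up to a doubly logarithmic term: at every SNR when $b=1$, and at SNRs polynomial in $1/\Delta$ for every fixed $b$. The one-tap optimum is $\min\{\log(1+\rho),2\log(1/\Delta)\}$, and cyclic-prefix OFDM attains it. For larger groups, the optimum is attained by polynomially modulated tones with graded powers. Under a sparsity condition and a divisibility condition on the packet length, this waveform keeps its rate when the channel is learned from embedded pilots. Finally, for small $\Delta$ and small redundancy $\eta\geq\sqrt{\Delta}$, the least mean squared error of the usual diagonal pilot model, over all transceivers, is shown to be of order $\Delta^2/\eta^2$.**

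## I. Introduction

A coherent receiver must learn the channel and then equalize it. Both tasks are simple when the channel is diagonal in the signaling basis: each pilot samples the time-varying frequency response, and each data symbol needs one equalizer tap. Bajwa, Sayeed and Nowak [1] built a compressed sensing method for sparse doubly-selective channels on such a diagonal model. They chose a complete short-time Fourier (STF) basis to maximize spectral efficiency, and left open how learning should be combined with data transmission.

Delays and Doppler shifts do not commute, so the diagonal model is only approximate. Its error grows with the transmit power and eventually dominates the noise. A designer can respond by reshaping the waveforms, giving up some dimensions, using unequal powers, or equalizing several symbols jointly. This paper asks for the largest rate that these measures can deliver together.

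Let $\Delta$ be the spread factor and $\rho$ the SNR, and put

$$P=\log(1+\rho),\qquad \beta=2\log(1/\Delta).$$

Suppose that symbols are equalized in fixed groups of at most $b$, with the other groups treated as noise. The answer is expressed through

$$\Psi_{b,r}(P,\beta)=\frac1r\sum_{k=1}^{\min(b,r)}\min\{P,(r-k+1)\beta\},\qquad \Psi_b=\max_{r\geq1}\Psi_{b,r}. \tag{1}$$

Here $r$ is the number of signal space dimensions occupied by one group. Such a group supports one symbol with a signal-to-interference ratio of about $\Delta^{-2r}$, a second with about $\Delta^{-2(r-1)}$, and so on.

In the model of Section II, and for packets that resolve enough delays and Doppler shifts, no linear waveform exceeds $\Psi_b$ by more than $O(b\log(P+b+2))$ nats per dimension. For Rayleigh channels, we construct a waveform that attains each $\Psi_{b,r}$ up to a term of the same logarithmic order, with a constant depending on $r$. In particular, cyclic-prefix OFDM (CP-OFDM) is optimal to this accuracy among all one-tap systems.

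### A. Relationship to Previous Work

Pulse design for doubly-selective channels has mainly been studied for time-frequency lattices of a prototype pulse, notably by Kozek and Molisch [2], Liu, Kadous and Sayeed [3], Strohmer and Beaver [4], and Matz et al. [5]; see [6] for a survey. Our formulation is closest to that of Jung and Wunder [7]. They optimize the ratio of average signal power to average interference and noise power at a fixed lattice density, and note that the corresponding optimization of rate is unsolved. The tradeoff between density and interference also enters the capacity lower bounds of [8].

Among recent works, [9] studies interference at small spread through a sharp Balian–Low theorem, and [10] classifies the delay-Doppler supports that an orthonormal basis can diagonalize exactly. Equalizers that model a few interfering symbols are developed in, e.g., [11].

In contrast, our upper bound concerns the rate itself. It allows any number of waveforms, with arbitrary shapes and powers, and it holds at finite SNR. We know of no earlier published bound of this generality.

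Several ingredients have precedents. The interference of CP-OFDM is classical [12]. Higher-order cancellation at reduced density is the idea of polynomial cancellation coding [13], and Lagrange and Vandermonde transceivers appear in [14]. Choosing powers so that interference arrives at the noise level follows Etkin, Tse and Wang [15]. Determinants are a known obstruction for almost commuting matrices [16], and the combination of submodularity with translation invariance comes from the theory of mean entropy [17]. Our learning step uses the random pilot method of [1], [18].

*Notation:* Logarithms are natural, $j=\sqrt{-1}$, $x^+=\max(x,0)$, and $\log^+x=(\log x)^+$. The conjugate transpose is $(\cdot)^\dagger$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues and singular values are listed in decreasing order and padded with zeros. Finite signals are extended by zero to $\ell_2(\mathbb Z)$. Constants $c,c_1,c_2,\dots$ are positive and absolute unless an argument is shown.

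*Organization:* Section II describes the model. Section III states the limits that hold for all waveforms. Section IV gives the matching waveform and its learning method. Section V contains examples and discussion. The longer proofs are in the Appendix.

## II. Channel and Transceiver Modeling

### A. Sparse Doubly-Selective Channels

We use the sampled virtual channel model of [1, (8)]. The input $\mathbf x$ occupies the samples $0,\dots,N_o-1$. Put

$$\Lambda=\{0,\dots,L-1\}\times\{-K,\dots,K\},\qquad M=2K+1,\qquad N=LM.$$

The spread factor is $\Delta=N/N_o$, and we assume $\Delta<1$ throughout. For $\lambda=(\ell,k)\in\mathbb Z^2$, define the unitary operator

$$(\mathbf S_\lambda\mathbf x)_t=e^{j2\pi k(t-\ell/2)/N_o}\,x_{t-\ell}.$$

This differs from the convention of [1] by a constant phase, which is absorbed in the channel coefficient. We have

$$\mathbf S_\lambda\mathbf S_{\lambda'}=e^{j[\lambda,\lambda']}\mathbf S_{\lambda+\lambda'},\qquad [\lambda,\lambda']=\pi(k\ell'-k'\ell)/N_o. \tag{2}$$

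The output has $n=N_o+L-1$ samples:

$$\mathbf y=\mathbf H\mathbf x+\mathbf z,\qquad \mathbf H=\sum_{\lambda\in\Lambda}h_\lambda\mathbf S_\lambda,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_n).$$

The upper bounds use only the second-order assumption

$$\mathbb E[h_\lambda\overline{h_{\lambda'}}]=N^{-1}\delta_{\lambda\lambda'}. \tag{3}$$

*Definition 1 ($D$-Sparse Rayleigh Channel):* The support of $\mathbf h=(h_\lambda)$ is a uniformly random subset of $\Lambda$ of size $D$. Given the support, the nonzero coefficients are independent $\mathcal{CN}(0,1/D)$ variables.

This is the ensemble simulated in [1]. It satisfies (3) for every $1\leq D\leq N$.

### B. Linear Waveforms and Groupwise Equalization

*Definition 2 (Design):* A design with group size $b$ is a finite family of matrices $\mathbf G_i$, each with $N_o$ rows and at most $b$ columns, such that $\sum_i\|\mathbf G_i\|_F^2\leq\rho n$. It does not depend on the channel realization.

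The transmitted signal is $\mathbf x=\sum_i\mathbf G_i\mathbf s_i$, where the symbols are independent and circularly symmetric, with unit variance. By (3), the average received covariance of group $i$ is

$$\mathbf Q_i=\frac1N\sum_{\lambda\in\Lambda}\mathbf S_\lambda\mathbf G_i\mathbf G_i^\dagger\mathbf S_\lambda^\dagger .$$

The equalizer of group $i$ sees all of $\mathbf y$ and knows $\mathbf H\mathbf G_i$. It models the rest as Gaussian noise with covariance $\boldsymbol\Sigma_i=\mathbf I+\sum_{i'\neq i}\mathbf Q_{i'}$. Accordingly, we define the *rate* of the design as

$$R=\frac1n\sum_i\mathbb E\log\det\big(\mathbf I+\mathbf G_i^\dagger\mathbf H^\dagger\boldsymbol\Sigma_i^{-1}\mathbf H\mathbf G_i\big). \tag{4}$$

Let $R_b^*$ be the supremum of $R$ over designs with group size $b$.

Fixed receive filters are already accounted for. Indeed, every $\boldsymbol\Gamma_i$ of full column rank satisfies

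$$\boldsymbol\Gamma_i(\boldsymbol\Gamma_i^\dagger\boldsymbol\Sigma_i\boldsymbol\Gamma_i)^{-1}\boldsymbol\Gamma_i^\dagger\preceq\boldsymbol\Sigma_i^{-1}, \tag{5}$$

so using $\boldsymbol\Gamma_i^\dagger\mathbf y$ in place of $\mathbf y$ cannot increase (4). The case $b=1$ thus covers one-tap equalization with arbitrary transmit and receive pulses.

## III. Signaling over Doubly-Selective Channels: Limits for All Waveforms

### A. The Rate Limit

The main difficulty is to count the dimensions used by a waveform that has no structure. We do so by examining its response to composed shifts. Fix steps $u=(L',0)$ and $v=(0,K')$, and put

$$\theta=\pi L'K'/N_o,\qquad Y_\nu=\{pu+qv:\ p,q\in\mathbb Z,\ |p|,|q|\leq\nu\}.$$

For finite sets $X,Y\subset\mathbb Z^2$, and matrices $\boldsymbol\Gamma,\mathbf G$ with finitely many columns in $\ell_2(\mathbb Z)$, define the block matrix

$$\mathbf W(Y,X)=N^{-1/2}\big[\boldsymbol\Gamma^\dagger\mathbf S_{\lambda'}\mathbf S_\lambda\mathbf G\big]_{\lambda'\in Y,\ \lambda\in X}. \tag{6}$$

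For commuting shifts, this matrix could have rank one. The following lemma shows that (2) limits how fast its singular values can decrease.

*Lemma 1:* Suppose that $X'\supseteq X+Y_1$ and $Y'\supseteq Y+Y_1$. Let $\Pi_r$ and $\Pi_r'$ be the products of the $r$ largest singular values of $\mathbf W(Y,X)$ and $\mathbf W(Y',X')$, with $\Pi_0'=1$. Then, for every $r\geq1$,

$$2|\sin r\theta|\,\Pi_r^2\leq3\,\Pi'_{r-1}\Pi'_{r+1}. \tag{7}$$

When the two matrices have similar singular values, (7) says that consecutive singular values differ by a factor of at most about $1/\theta$. A group received far above its interference therefore produces many large singular values. All the groups together can produce only about $n$ of them. This is the source of (1).

Throughout the rest of the paper, put

$$a=\lceil P\rceil+b+2.$$

*Theorem 1:* Assume (3), and suppose that $L,M\geq4a^3$. Then

$$R_b^*\leq\Psi_b(P,\beta)+c_1\,b\log a. \tag{8}$$

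Lemma 1 and Theorem 1 are proved in the Appendix. For a given propagation environment, SNR and group size, the condition on $L$ and $M$ holds once the packet duration and bandwidth are large enough.

Since $\Psi_b\leq b\beta$, the main term is at most $2b\log(1/\Delta)$ at any SNR. A ceiling of the same order holds when the sets of jointly treated symbols overlap.

*Corollary 1:* Under the hypotheses of Theorem 1, consider a design with group size one. For each symbol $i$, fix a set of at most $b-1$ other symbols that are cancelled perfectly, and remove their terms from $\boldsymbol\Sigma_i$ in (4). The resulting rate is at most $(2b-1)(\beta+c_1\log a)$.

*Proof:* Join each symbol to those cancelled for it. Every subgraph has average degree at most $2b-2$, so the graph has a proper coloring with $2b-1$ colors. Keep one color class and switch off the others. This can only decrease the covariances of the remaining symbols, and no cancellation occurs among them. Theorem 1 with group size one bounds the contribution of each class. ■

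### B. The Cost of Completeness

The pilot model in [1, (21)–(22)] assumes that every path acts diagonally, with gains of unit modulus. We now determine how accurate such a model can be.

Let $\mathbf G\in\mathbb C^{N_o\times m}$ and $\boldsymbol\Gamma\in\mathbb C^{n\times m}$ be arbitrary, with $1\leq m\leq N_o$. Let $\mathbf D_\lambda$ be arbitrary diagonal unitary matrices. Define the redundancy and the model error by

$$\eta=1-\frac mn,\qquad \epsilon^2=\frac1{mN}\sum_{\lambda\in\Lambda}\|\boldsymbol\Gamma^\dagger\mathbf S_\lambda\mathbf G-\mathbf D_\lambda\|_F^2 .$$

Under (3), $\epsilon^2$ is the mean power per output that the diagonal model omits, for symbols of unit power.

*Theorem 2:* Suppose that $L\geq2$, $K\geq1$ and $\max(\eta,\Delta)\leq c_2$. Then

$$\epsilon^2\geq c_3\min\{\Delta,\ \Delta^2/\eta^2\}. \tag{9}$$

Conversely, for $L\geq2$, $K\geq1$ and every $\eta_0\in[\sqrt\Delta,1/4]$, some CP-OFDM system has $\eta\leq3\eta_0$ and $\epsilon\leq3\pi\Delta/\eta_0$.

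The proof is in the Appendix. A complete basis has $m=N_o$, hence $\eta\leq\Delta$, and its model error is at least of order $\Delta$. Giving up a small fixed fraction of the dimensions reduces the error to order $\Delta^2$. For $\sqrt\Delta\leq\eta\leq c_2$, no transceiver improves on the cyclic prefix by more than constant factors.

## IV. Signaling over Doubly-Selective Channels: Attaining the Limit

### A. Signaling Phase

Consider a tone multiplied by a polynomial of degree $d$. A delay preserves both its frequency and its degree. Each order in the Taylor expansion of a Doppler shift raises the degree by one. If all degrees below $r$ are reserved for one group, the waveform leaves its group only at order $r-d$. Low degrees can therefore carry much more power than high degrees.

Fix $r\geq1$ and put

$$b'=\min(b,r),\qquad B=aL,\qquad T_s=rB+L-1,\qquad \varepsilon=\pi a\Delta.$$

Divide the packet into $N_t=\lfloor N_o/T_s\rfloor$ slots. Each slot has a prefix of $L-1$ samples followed by a window of $rB$ samples. In a slot whose window starts at $t_0$, write $\xi=(t-t_0)/B$.

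A group is specified by a slot and a tone $q\in\{0,\dots,B-1\}$. Its waveforms vanish outside the slot. On both the prefix and the window, they are

$$g_{q,d}(t)=\sqrt{p_d/B}\;\xi^d e^{j2\pi q\xi},\qquad 0\leq d<b', \tag{10}$$

with powers

$$p_d=\frac{\min\{\rho,\ \varepsilon^{-2(r-d)}\}}{(r+1)r^{2r}}. \tag{11}$$

For $r=1$, this is CP-OFDM. In general, demodulating a slot takes $B$ interpolations of order $r$ and at most $r$ Fourier transforms of length $B$.

*Theorem 3:* For a $D$-sparse Rayleigh channel with any $1\leq D\leq N$, the design (10)–(11) has rate

$$R\geq\Psi_{b,r}(P,\beta)-c_4(r)\log a.$$

The proof is in the Appendix. Combining Theorems 1 and 3 gives the main result of the paper.

*Corollary 2:* Consider a $D$-sparse Rayleigh channel with $L,M\geq4a^3$. For $b=1$ and every SNR,

$$\big|R_1^*-\min\{\log(1+\rho),\,2\log(1/\Delta)\}\big|\leq c_5\log a.$$

For every $b$ and $s>0$, if $P\leq s\beta$, then

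$$|R_b^*-\Psi_b(P,\beta)|\leq c_6(b,s)\log a.$$

*Proof:* For $b=1$, the maximum in (1) is attained at $r=1$. If $P\leq s\beta$ and $r\geq b+\lceil s\rceil$, then $\Psi_{b,r}=bP/r$, which decreases in $r$. So only $r\leq b+\lceil s\rceil$ is needed. ■

### B. Learning Phase

The rate (4) assumes that the channel is known. We now remove this assumption for sparse channels, and measure performance by actual mutual information.

Reserve $N_r$ groups as pilots. Each sends only its degree-zero waveform, with an independent uniform phase known to the receiver. All other groups carry data, and no additional guard space surrounds the pilots. Let $\mathbf y_i\in\mathbb C^{b'}$ be the demodulator output of group $i$, as defined in Appendix D.

*Theorem 4:* Consider a $D$-sparse Rayleigh channel. Suppose that $T_s$ divides $N_o$ and that $aD\log^5N_o\leq N_o$. There is a set of at most $c_7D\log^5N_o$ pilot groups, and a polynomial-time estimate $\widehat{\mathbf h}$ computed from their outputs, such that independent data symbols uniform on a disc achieve

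$$\frac1n\sum_{i\ \mathrm{data}}I(\mathbf s_i;\mathbf y_i,\widehat{\mathbf h})\geq\Psi_{b,r}(P,\beta)-c_8(r)\log a.$$

The pilot count has the same order as in [1, Th. 3]. Here, however, the interference between pilots and data is included in the analysis.

## V. Examples and Discussion

The following table lists $\Psi_b/\beta$, computed from (1). For comparison, the capacity of the nonfading channel is $P/\beta$ in the same units.

| $P/\beta$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $b=1$ | 1 | 1 | 1 | 1 | 1 |
| $b=2$ | 1 | 3/2 | 5/3 | 7/4 | 2 |
| $b=4$ | 1 | 7/4 | 9/4 | 13/5 | 4 |

There is a threshold at $\rho\approx\Delta^{-2}$. Below it, one tap suffices to first order. Above it, $\Psi_b<P$ for every finite $b$.

The grading of powers matters. For $b=2$ and $P=2\beta$, the optimum uses almost all dimensions and sends the two symbols at SNRs of about $\Delta^{-4}$ and $\Delta^{-2}$. If both symbols were sent at the level of the weaker one, the best choice of $r$ in (10) would give $4/3$ in place of $3/2$.

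The doubly logarithmic term in Theorem 1 cannot be removed.

*Proposition 1:* Fix $b$ and $\Delta$. For $D$-sparse Rayleigh channels with $L,M\geq4a^3$, we have $R_b^*=\Theta(\log\log\rho)$ as $\rho\to\infty$.

The function $\Psi_b$ does not depend on $D$. Thus sparsity reduces the cost of learning the channel, while the limit for fixed groups is the same as for a rich channel.

Finally, we note the scope of the upper bound. It concerns the rate (4), with groups and interference covariances fixed before the channel is drawn. It does not cover equalizers that adapt these to the learned support, full-packet equalization, or real-symbol schemes such as offset QAM. Remark 1 in the Appendix extends it to instantaneous interference powers for one-tap receivers on rich Rayleigh channels.

## Appendix

### A. Proof of Lemma 1

Assume $\Pi_r>0$, and absorb $N^{-1/2}$ into $\mathbf G$. Write $\mathbf W(Y,X)=\mathbf L_Y^\dagger\mathbf R_X$, where

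$$\mathbf L_Y=[\mathbf S_{\lambda'}^\dagger\boldsymbol\Gamma]_{\lambda'\in Y},\qquad \mathbf R_X=[\mathbf S_\lambda\mathbf G]_{\lambda\in X}.$$

Let $\mathbf U,\mathbf V$ contain its first $r$ left and right singular vectors. Define

$$f(\lambda)=\det(\mathbf U^\dagger\mathbf L_Y^\dagger\mathbf S_\lambda\mathbf R_X\mathbf V),\qquad \phi(\alpha,\alpha')=\det(\mathbf U^\dagger\mathbf L_Y^\dagger\mathbf S_\alpha\mathbf S_{\alpha'}\mathbf R_X\mathbf V).$$

Then $f(0)=\Pi_r$, and (2) gives $\phi(\alpha,\alpha')=e^{jr[\alpha,\alpha']}f(\alpha+\alpha')$.

For $\alpha,\alpha'\in Y_1$, we can write

$$\mathbf S_\alpha^\dagger\mathbf L_Y\mathbf U=\mathbf L_{Y'}\mathbf U_\alpha,\qquad \mathbf S_{\alpha'}\mathbf R_X\mathbf V=\mathbf R_{X'}\mathbf V_{\alpha'}.$$

The matrices $\mathbf U_\alpha,\mathbf V_{\alpha'}$ arise from $\mathbf U,\mathbf V$ by relabeling rows, multiplying them by phases, and adding zero rows. Their columns are therefore orthonormal. By the Cauchy–Binet formula,

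$$\phi(\alpha,\alpha')=(\wedge^r\mathbf U_\alpha)^\dagger\big(\wedge^r\mathbf W(Y',X')\big)(\wedge^r\mathbf V_{\alpha'}),$$

where $\wedge^r$ is the $r$th compound matrix and the outer factors are unit vectors.

The two largest singular values of the middle factor are $\Pi_r'$ and $\Pi'_{r-1}\Pi'_{r+1}/\Pi'_r$. Taking second compounds shows that every $2\times2$ minor of $[\phi(\alpha,\alpha')]_{\alpha,\alpha'\in Y_1}$ has modulus at most $\Pi'_{r-1}\Pi'_{r+1}$.

Put $\omega=e^{jr[u,v]}=e^{-jr\theta}$. Three of these minors are as follows.

| Rows | Columns | Minor |
|---|---|---|
| $0,\ u$ | $0,\ -u$ | $m_1=f(0)^2-f(u)f(-u)$ |
| $0,\ v$ | $0,\ -v$ | $m_2=f(0)^2-f(v)f(-v)$ |
| $0,\ -u-v$ | $u,\ v$ | $m_3=\bar\omega f(u)f(-u)-\omega f(v)f(-v)$ |

They satisfy $\bar\omega m_1-\omega m_2+m_3=(\bar\omega-\omega)f(0)^2$. Taking absolute values proves (7). ■

### B. Proof of Theorem 1

Fix a design and put $\mathbf Q=\sum_i\mathbf Q_i$. This matrix is supported on $n$ coordinates and has trace at most $\rho n$.

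*Step 1: Reduction to at most $2n$ outputs.* Let $\mu_{ik}$ be the eigenvalues of $\boldsymbol\Sigma_i^{-1/2}\mathbf Q_i\boldsymbol\Sigma_i^{-1/2}$, and put

$$t_i=\sum_k\frac{\mu_{ik}}{1+\mu_{ik}}=\operatorname{tr}\big((\mathbf I+\mathbf Q)^{-1}\mathbf Q_i\big).$$

Then

$$\sum_it_i\leq n,\qquad \sum_{i,k}\mu_{ik}\leq\rho n. \tag{12}$$

The matrix $\boldsymbol\Sigma_i^{-1/2}\mathbf H\mathbf G_i$ has at most $b$ nonzero singular values. Projecting out the first $k-1$ eigenvectors shows that the expected square of its $k$th singular value is at most

$$\sum_{k'\geq k}\mu_{ik'}\leq(1+\mu_{ik})t_i.$$

Jensen's inequality and (12) give

$$nR\leq\sum_i\sum_{k\leq b}\log(1+\mu_{ik})+bn. \tag{13}$$

Let $m_i$ count the eigenvalues $\mu_{ik}>1$. Then $m:=\sum_im_i\leq2n$. The other eigenvalues contribute at most $2\sum_it_i\leq2n$ to (13).

Let $\boldsymbol\Gamma_i$ be $\boldsymbol\Sigma_i^{-1/2}$ times the first $m_i$ orthonormal eigenvectors. Then

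$$\boldsymbol\Gamma_i^\dagger\boldsymbol\Sigma_i\boldsymbol\Gamma_i=\mathbf I,\qquad \boldsymbol\Gamma_i^\dagger\mathbf Q_i\boldsymbol\Gamma_i=\operatorname{diag}(\mu_{ik})_{k\leq m_i}.$$

In particular,

$$\frac1N\sum_{\lambda\in\Lambda}\sum_{i\neq i'}\|\boldsymbol\Gamma_i^\dagger\mathbf S_\lambda\mathbf G_{i'}\|_F^2\leq m. \tag{14}$$

Write $\boldsymbol\Gamma$ and $\mathbf G$ for the concatenations over all groups.

*Step 2: Removing the boundary of $\Lambda$.* Choose

$$J=a^2,\qquad L'=\lfloor L/(4a^3)\rfloor,\qquad K'=\lfloor M/(4a^3)\rfloor.$$

The hypothesis on $L$ and $M$ gives

$$\frac{\pi\Delta}{64a^6}\leq\theta\leq\frac{\pi\Delta}{16a^6}. \tag{15}$$

For $0\leq\nu\leq J$, obtain $X_\nu$ from $\Lambda$ by deleting $(2J-\nu)L'$ delays and $(2J-\nu)K'$ Doppler indices at each end. Then $X_\nu+Y_1\subseteq X_{\nu+1}$ for $\nu<J$, and $X_J+Y_J\subseteq\Lambda$. Each side of $X_0$ is at least $1-1/a$ times the corresponding side of $\Lambda$.

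Define $\mathbf Q_i^0$ and $\mathbf Q^0$ by summing over $X_0$ in place of $\Lambda$, keeping the factor $1/N$. Let $\mu^0_{ik}\leq\mu_{ik}$ be the eigenvalues of $\boldsymbol\Gamma_i^\dagger\mathbf Q_i^0\boldsymbol\Gamma_i$. We claim that

$$\sum_i\sum_{k\leq m_i}\log\frac{1+\mu_{ik}}{1+\mu^0_{ik}}\leq7n. \tag{16}$$

For finite $X\subset\mathbb Z^2$, put

$$F(X)=\log\det\Big(\mathbf I+\frac1N\sum_{\lambda\in X}\mathbf S_\lambda\mathbf G\mathbf G^\dagger\mathbf S_\lambda^\dagger\Big).$$

This function is translation invariant by (2). It is also submodular, because the increase in $\log\det$ caused by adding a fixed positive semidefinite matrix decreases as the base matrix increases.

Consequently, its value on a rectangle is concave in each side length and vanishes when that length is zero. Hence $F(X_0)\geq(1-1/a)^2F(\Lambda)$. Since $F(\Lambda)\leq nP\leq na$,

$$F(\Lambda)-F(X_0)\leq2n. \tag{17}$$

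If $\mathbf 0\prec\mathbf T_0\preceq\mathbf T_1$ and $\mathbf Z$ has full column rank, Cauchy interlacing gives

$$\frac{\det(\mathbf Z^\dagger\mathbf T_1\mathbf Z)}{\det(\mathbf Z^\dagger\mathbf T_0\mathbf Z)}\leq\frac{\det\mathbf T_1}{\det\mathbf T_0}.$$

Apply this with $\mathbf T_1=(\mathbf I+\mathbf Q)\oplus\mathbf I$, $\mathbf T_0=(\mathbf I+\mathbf Q^0)\oplus\mathbf I$, and $\mathbf Z$ equal to $\boldsymbol\Gamma$ stacked on $\mathbf I_m$. By (17) and Fischer's inequality for diagonal blocks,

$$\begin{aligned}\log\det\big(\mathbf I+\boldsymbol\Gamma^\dagger(\mathbf I+\mathbf Q)\boldsymbol\Gamma\big)&\leq2n+\log\det\big(\mathbf I+\boldsymbol\Gamma^\dagger(\mathbf I+\mathbf Q^0)\boldsymbol\Gamma\big)\\&\leq2n+\sum_i\sum_{k\leq m_i}\log(2+\mu^0_{ik}).\end{aligned} \tag{18}$$

Next, split $\mathbf T=N^{-1/2}[\boldsymbol\Gamma^\dagger\mathbf S_\lambda\mathbf G]_{\lambda\in\Lambda}$ into its within-group part $\mathbf T_{\rm w}$ and its between-group part $\mathbf E$. We have

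$$\mathbf T\mathbf T^\dagger=\boldsymbol\Gamma^\dagger\mathbf Q\boldsymbol\Gamma,\qquad \mathbf T_{\rm w}\mathbf T_{\rm w}^\dagger=\operatorname{diag}(\mu_{ik}),\qquad \|\mathbf E\|_F^2\leq m.$$

Since $\mathbf T_{\rm w}\mathbf T_{\rm w}^\dagger\preceq2\mathbf T\mathbf T^\dagger+2\mathbf E\mathbf E^\dagger$,

$$\sum_i\sum_{k\leq m_i}\log(1+\mu_{ik})\leq m\log2+\log\det(\mathbf I+\boldsymbol\Gamma^\dagger\mathbf Q\boldsymbol\Gamma)+m.$$

Together with (18), this bounds the left side of (16) by $2n+m(1+2\log2)\leq7n$.

*Step 3: Counting dimensions.* Let $\mathbf W_i^\nu$ be the matrix (6) formed from $\boldsymbol\Gamma_i,\mathbf G_i,Y_\nu,X_\nu$. Its singular values $\sigma_{ik}^\nu$ are nondecreasing in $\nu$, and $(\sigma^0_{ik})^2=\mu^0_{ik}$. Put

$$\tau^2=2a|Y_J|\leq18a^5.$$

Consider the matrix (6) formed from $\boldsymbol\Gamma,\mathbf G,Y_J,X_J$. It has rank at most $n$, since the columns of $\mathbf S_\lambda\mathbf G$ lie in $\mathbb C^n$ for $\lambda\in X_J$. By (14), it differs from $\bigoplus_i\mathbf W_i^J$ by a matrix of squared Frobenius norm at most $|Y_J|m$. Weyl's inequality therefore gives

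$$\#\{(i,k):\sigma^J_{ik}>\tau\}\leq n+|Y_J|m/\tau^2\leq n(1+1/a). \tag{19}$$

Define $\psi_\nu=\sum_{i,k}\log^+(\sigma^\nu_{ik}/\tau)$. At most $2n$ terms of $\psi_J$ are nonzero, and (12) gives $\sum_{i,k}(\sigma^J_{ik}/\tau)^2\leq\rho n$. By concavity, $\psi_J\leq nP\leq na$. Thus some $\nu<J$ satisfies $\psi_{\nu+1}-\psi_\nu\leq n/a$.

Fix this $\nu$. Let $\delta_i\geq0$ be the contribution of group $i$ to $\psi_{\nu+1}-\psi_\nu$, and let $r_i$ count the values $\sigma^\nu_{ik}>\tau$. Then

$$\sum_i\delta_i\leq n/a,\qquad \sum_ir_i\leq n(1+1/a). \tag{20}$$

*Step 4: Bounding each group.* Put $\beta'=2\log(48a^6/\Delta)$. We claim that, for $k\leq\min(b,m_i)$,

$$\log(1+\mu^0_{ik})\leq\min\{P,(r_i-k+1)^+\beta'\}+\log(2\tau^2)+6a\delta_i+\frac{\mu^0_{ik}}{1+\rho}. \tag{21}$$

Write $d=r_i-k+1$. The inequality $\log(1+\mu)\leq P+\mu/(1+\rho)$ proves (21) whenever the minimum equals $P$. This includes the case $d>a$. If $d\leq0$, then $\mu^0_{ik}\leq\tau^2$, and (21) again holds.

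Suppose now that $1\leq d\leq a$, so that $r_i\leq2a$. Apply Lemma 1 to $\mathbf W_i^\nu$ and $\mathbf W_i^{\nu+1}$. For $1\leq r\leq r_i$, we have $\Pi_r'\leq e^{\delta_i}\Pi_r$, and (15) gives $\sin r\theta\geq\Delta/(32a^6)$. Hence

$$\frac{\sigma^{\nu+1}_{i,r+1}}{\sigma^{\nu+1}_{i,r}}=\frac{\Pi'_{r-1}\Pi'_{r+1}}{(\Pi'_r)^2}\geq\frac{\Delta}{48a^6}\,e^{-2\delta_i}.$$

Also, $\sigma^{\nu+1}_{i,r_i+1}\leq\tau e^{\delta_i}$. Multiplying the ratios for $r=k,\dots,r_i$ yields

$$\mu^0_{ik}\leq(\sigma^{\nu+1}_{ik})^2\leq\tau^2\exp\big(d\beta'+(4d+2)\delta_i\big).$$

This proves (21).

Finally, sum (21) over $i$ and $k$. By (1) and (20), the minima contribute at most

$$\Psi_b(P,\beta')\sum_ir_i\leq n\Psi_b(P,\beta')+n,$$

where we used $\Psi_b\leq P\leq a$. The other terms contribute at most $2n\log(36a^5)+6bn+n$.

Every summand of (16) is nonnegative, so (16) remains true when restricted to $k\leq b$. Moreover, $\Psi_b(P,\beta')\leq\Psi_b(P,\beta)+b(\beta'-\beta)$. We conclude that

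$$\frac1n\sum_i\sum_{k\leq b}\log(1+\mu_{ik})\leq\Psi_b(P,\beta)+cb\log a. \tag{22}$$

With (13), this proves the theorem. ■

*Remark 1:* Take a Rayleigh channel with $D=N$, group size one, at most $n$ Gaussian symbols, and fixed nonzero receive pulses $\boldsymbol\gamma_i$. The instantaneous interference and noise power $V_i$ is a constant plus a nonnegative combination of unit exponential variables. Concavity gives $\mathbb E\log V_i\geq\log\mathbb EV_i-\gamma_E$, where $\gamma_E$ is Euler's constant. By Jensen's inequality,

$$I(s_i;\boldsymbol\gamma_i^\dagger\mathbf y\mid\mathbf H)\leq\log(1+\mu_{i1})+\gamma_E.$$

Thus (22) also bounds the actual one-tap mutual information per dimension, up to $\gamma_E$.

### C. Proof of Theorem 2

We may assume $\epsilon^2\leq\Delta$. Put $L'=\lfloor L/2\rfloor$, $u=(L',0)$ and $v=(0,K)$. At least $N/4$ points $\lambda$ satisfy $\lambda,\lambda+u,\lambda+v\in\Lambda$. For one of them, the three squared Frobenius errors sum to at most $12m\epsilon^2$.

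Set $\mathbf G'=\mathbf S_\lambda\mathbf G\mathbf D_\lambda^{-1}$. On $\mathbb C^n$, let $\mathbf U_1$ be the cyclic shift by $L'$, and let $\mathbf U_2=\operatorname{diag}(e^{j2\pi Kt/N_o})$. No wraparound occurs in $\mathbf U_1\mathbf G'$, so

$$\boldsymbol\Gamma^\dagger\mathbf G'=\mathbf I+\mathbf E_0,\qquad \boldsymbol\Gamma^\dagger\mathbf U_i\mathbf G'=\mathbf D_i+\mathbf E_i\quad(i=1,2).$$

Here the $\mathbf D_i$ are diagonal unitary, and $\sum_{i=0}^2\|\mathbf E_i\|_F^2\leq12m\epsilon^2$.

Obtain $\widehat{\mathbf E}_i$ from $\mathbf E_i$ by deleting its singular values above $1/4$. This is a change of rank at most $192\Delta n$. For $i=1,2$, put

$$\mathbf A_i=(\mathbf I+\widehat{\mathbf E}_0)^{-1}(\mathbf D_i+\widehat{\mathbf E}_i).$$

Then

$$\|\mathbf A_i-\mathbf D_i\|\leq2/3,\qquad \|\mathbf A_i-\mathbf D_i\|_F\leq7\epsilon\sqrt m. \tag{23}$$

The kernels of $\mathbf G'$ and $\boldsymbol\Gamma^\dagger$ have dimensions at most $192\Delta n$ and $(\eta+192\Delta)n$, respectively. Also, $\boldsymbol\Gamma^\dagger(\mathbf U_i\mathbf G'-\mathbf G'\mathbf A_i)$ has rank at most $384\Delta n$. Hence

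$$\operatorname{rank}(\mathbf U_i\mathbf G'-\mathbf G'\mathbf A_i)\leq\varrho:=(\eta+576\Delta)n. \tag{24}$$

Choose

$$p=\big\lfloor\min(\eta^{-1},\Delta^{-1/2})/100\big\rfloor,\qquad \varphi=2\pi p^2KL'/N_o.$$

For small enough $c_2$, we have $p\geq1$, $6p\varrho\leq m/2$, and $2\pi p^2\Delta/9\leq\varphi\leq\pi$.

The matrices $\mathbf U_2^p\mathbf U_1^p$ and $e^{j\varphi}\mathbf U_1^p\mathbf U_2^p$ agree except in their first $pL'\leq p\eta n$ rows. Put $\mathbf X=\mathbf A_2^p\mathbf A_1^p$ and $\mathbf Y=\mathbf A_1^p\mathbf A_2^p$. Applying (24) to each of the $4p$ factors gives

$$\operatorname{rank}(\mathbf X-e^{j\varphi}\mathbf Y)\leq4p\varrho+p\eta n+192\Delta n\leq m/2. \tag{25}$$

These products may have large norms, so we compare their graphs. Let $\mathcal P(\mathbf Z)$ be the orthogonal projector onto $\{(\mathbf x,\mathbf Z\mathbf x):\mathbf x\in\mathbb C^m\}$.

The graph of $\mathbf A_i\mathbf Z$ is the image of the graph of $\mathbf D_i\mathbf Z$ under $\mathbf T=\mathbf I\oplus\mathbf A_i\mathbf D_i^{-1}$. By (23), $\|\mathbf I-\mathbf T^{-1}\|_F\leq21\epsilon\sqrt m$. With $\mathcal P=\mathcal P(\mathbf D_i\mathbf Z)$ and $\mathcal P'=\mathcal P(\mathbf A_i\mathbf Z)$, we have $(\mathbf I-\mathcal P)\mathbf T^{-1}\mathcal P'=\mathbf 0$. The two projectors have equal rank, so

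$$\|\mathcal P-\mathcal P'\|_F=\sqrt2\,\|(\mathbf I-\mathcal P)(\mathbf I-\mathbf T^{-1})\mathcal P'\|_F\leq30\epsilon\sqrt m.$$

Multiplying two matrices on the left by the same unitary preserves the distance between their graph projectors. Put $\mathbf D=\mathbf D_1^p\mathbf D_2^p$. By induction over the factors,

$$\|\mathcal P(\mathbf X)-\mathcal P(\mathbf D)\|_F+\|\mathcal P(e^{j\varphi}\mathbf Y)-\mathcal P(e^{j\varphi}\mathbf D)\|_F\leq120p\epsilon\sqrt m.$$

Since

$$\mathcal P(\mathbf D)=\frac12\begin{bmatrix}\mathbf I&\mathbf D^\dagger\\\mathbf D&\mathbf I\end{bmatrix},$$

the difference $\mathcal P(\mathbf D)-\mathcal P(e^{j\varphi}\mathbf D)$ is $\sin(\varphi/2)$ times a unitary matrix. By (25), however, $\mathcal P(\mathbf X)-\mathcal P(e^{j\varphi}\mathbf Y)$ vanishes on a subspace of dimension at least $m/2$. Therefore

$$\sin(\varphi/2)\sqrt{m/2}\leq120p\epsilon\sqrt m.$$

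It follows that $\epsilon\geq cp\Delta$, which proves (9).

For the second assertion, use CP-OFDM with $B_0=\lceil2L/\eta_0\rceil$ tones, prefix length $L-1$, and unitary Fourier transforms on each window. Counting prefixes and unused samples gives

$$\eta\leq\frac L{B_0}+\frac{B_0+2L}n\leq\frac{\eta_0}2+\frac{5\Delta}{\eta_0M}\leq3\eta_0.$$

Each delay acts diagonally. A Doppler phase varies by at most $2\pi KB_0/N_o\leq3\pi\Delta/\eta_0$ across a window, and this bounds $\epsilon$. ■

### D. Proof of Theorem 3

Here and in Appendix E, $C$ denotes a positive constant depending only on $r$, whose value may change.

On a slot we have $|\xi|\leq r$, so each waveform has energy at most $\rho$. There are at most $n$ waveforms, and the power constraint holds.

Since $\Psi_{b,r}\leq\min(P,r\beta)$, the theorem is trivial, for a suitable $c_4(r)$, unless

$$\Delta\leq\frac1{4ra^2},\qquad \rho\geq a^2,\qquad a\geq a_0(r), \tag{26}$$

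where $a_0(r)$ is any fixed constant. Assume (26), with $a_0(r)$ large. Then

$$\varepsilon\leq\frac1a,\qquad p_d\geq\frac{a^2}C,\qquad N_t\geq2aM,\qquad \Big(1-\frac3a\Big)\frac nr\leq N_tB\leq\frac nr. \tag{27}$$

*Demodulation.* Consider the $rB$ functions $B^{-1/2}\xi^de^{j2\pi q\xi}$, with $0\leq q<B$ and $0\leq d<r$, on one window. A linear combination has the form $\sum_d\xi^dz_d(t)$, where $z_d$ is $B$-periodic and is a unitary Fourier transform of the coefficients of degree $d$.

For each residue modulo $B$, the $r$ samples are obtained from the $r$ values $z_d(t)$ through a Vandermonde matrix. Its nodes are $\xi_0,\dots,\xi_0+r-1$, with $0\leq\xi_0<1$. Its entries are bounded by $C$, and its determinant is nonzero and independent of $\xi_0$.

These functions therefore form a basis, and the coordinate map has norm at most $C$. For the group $i$ with tone $q$, let $\mathbf y_i=\boldsymbol\Gamma_i^\dagger\mathbf y$ consist of the coordinates $(q,d)$ with $d<b'$ in its window.

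*Interference.* The prefixes prevent interference between slots. On its own window,

$$(\mathbf S_\lambda g_{q,d})(t)=u_i(\lambda)\sqrt{p_d/B}\;e^{j\kappa\xi}(\xi-\ell/B)^de^{j2\pi q\xi}, \tag{28}$$

where

$$u_i(\lambda)=e^{j2\pi[k(t_0-\ell/2)/N_o-q\ell/B]},\qquad \kappa=2\pi kB/N_o,\qquad |\kappa|\leq\varepsilon.$$

Expand $e^{j\kappa\xi}$ through degree $r-d-1$. The resulting polynomial in (28) has degree below $r$, so this part has no coordinates at other tones.

The remainder is $u_i(\lambda)B^{-1/2}e^{j2\pi q\xi}$ times a function independent of $q$. By (11), that function is bounded by $C\sqrt{p_d}\,\varepsilon^{r-d}\leq C$. The matrix with columns $B^{-1/2}e^{j2\pi q\xi}$ has norm $\sqrt r$. Thus, for fixed $\lambda$ and $d$, the matrix of all $B$ remainders has norm at most $C$. Summing over $d$, averaging over $\lambda$, and adding the noise gives

$$\boldsymbol\Gamma_i^\dagger\boldsymbol\Sigma_i\boldsymbol\Gamma_i\preceq C\,\mathbf I. \tag{29}$$

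*Signal.* On the window, $|e^{j\kappa\xi}(\xi-\ell/B)^d-\xi^d|\leq C/a$. Hence

$$\boldsymbol\Gamma_i^\dagger\mathbf H\mathbf G_i=\mathbf A_i\operatorname{diag}(\sqrt{p_d}),\qquad \mathbf A_i=\sum_\lambda h_\lambda u_i(\lambda)(\mathbf I+\mathbf Z_\lambda), \tag{30}$$

with $\|\mathbf Z_\lambda\|_F\leq C/a$. The matrices $\mathbf Z_\lambda$ do not depend on $i$, because multiplication by a tone permutes the basis.

The scalar $\sum_\lambda h_\lambda u_i(\lambda)$ is $\mathcal{CN}(0,1)$. Its modulus is below $a^{-1/2}$ with probability at most $1/a$. The remaining part of $\mathbf A_i$ has mean squared Frobenius norm at most $C/a^2$. By Markov's inequality,

$$\Pr\{\sigma_{\min}(\mathbf A_i)<1/(2\sqrt a)\}\leq C/a. \tag{31}$$

By (5) and (29)–(31), each group contributes at least

$$(1-C/a)\sum_{d<b'}\log\Big(1+\frac{p_d}{Ca}\Big)$$

to $nR$. This sum is at most $ra$. Moreover, (11) gives

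$$\sum_{d<b'}\log p_d\geq r\Psi_{b,r}(P,\beta)-C\log a. \tag{32}$$

Multiplying by the number of groups in (27) proves the theorem. ■

### E. Proof of Theorem 4

We may again assume (26). A matrix has restricted isometry constant $\delta_S\leq\delta$ if it preserves the squared norm of every $S$-sparse vector within a factor $1\pm\delta$. We use two published results.

1. Let a matrix of order $N'\geq2$ have orthogonal columns and entries of unit modulus. Some choice of $N_r\leq cD\log^5N'$ rows, scaled by $N_r^{-1/2}$, has $\delta_{4D}\leq0.1$ [19, Th. 3.3].
2. Suppose that $\boldsymbol\Phi$ has $\delta_{4D}\leq0.1$ and $\mathbf h'$ is $D$-sparse. Given $\boldsymbol\Phi\mathbf h'+\mathbf e$, the CoSaMP algorithm has error at most $2^{-\nu}\|\mathbf h'\|_2+15\|\mathbf e\|_2$ after $\nu$ iterations [20].

Since $N_o=N_tT_s$, $N_t\geq M$ and $B\geq L$, the columns of $[u_i(\lambda)]$ are distinct characters of $\mathbb Z_{N_t}\times\mathbb Z_B$, up to constant phases. Choose the pilots by applying the first result to the full character table. By hypothesis, they occupy at most a fraction $C/a$ of the groups.

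Put $h'_\lambda=(1+(\mathbf Z_\lambda)_{00})h_\lambda$. The known multipliers have modulus between $1/2$ and $3/2$. Take the degree-zero pilot outputs, remove their known phases, and divide by $\sqrt{p_0N_r}$. By (29) and (30), the result is $\boldsymbol\Phi\mathbf h'+\mathbf e$, with $\mathbb E\|\mathbf e\|_2^2\leq C/p_0$. This bound includes the interference from the data.

Run $\lceil\log_2\rho\rceil$ iterations of CoSaMP and undo the multipliers. Then

$$\mathbb E\|\widehat{\mathbf h}-\mathbf h\|_2^2\leq C/p_0.$$

Define $\widehat{\mathbf A}_i$ by (30), with $\widehat{\mathbf h}$ in place of $\mathbf h$. By orthogonality of the characters, the average over groups of $\mathbb E\|\widehat{\mathbf A}_i-\mathbf A_i\|_F^2$ is at most $C/p_0$.

Let $\mathcal E_i$ be the event $\sigma_{\min}(\widehat{\mathbf A}_i)\geq1/(4\sqrt a)$, which is determined by $\widehat{\mathbf h}$. By (27), (31) and Markov's inequality, its failure probability, averaged over groups, is at most $C/a$.

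Take the data symbols uniform on the disc of radius $\sqrt2$, and put

$$\mathbf w_i=\mathbf y_i-\widehat{\mathbf A}_i\operatorname{diag}(\sqrt{p_d})\,\mathbf s_i.$$

The symbols are bounded and $p_d\leq p_0$. Hence the average of $\mathbb E\|\mathbf w_i\|_2^2$ over data groups is at most $C$. This does not require $\widehat{\mathbf h}$ to be independent of the data.

Condition on a value of $\widehat{\mathbf h}$. On $\mathcal E_i$, the Gaussian maximum entropy bound shows that the conditional differential entropy of $\mathbf s_i$ given $\mathbf y_i$ is at most

$$b'\log\big(\pi e(1+\mathbb E[\|\mathbf w_i\|_2^2\mid\widehat{\mathbf h}])\big)-\sum_{d<b'}\log\frac{p_d}{16a}.$$

Off $\mathcal E_i$, it is at most the unconditional entropy $b'\log(2\pi)>0$, since the uniform law maximizes entropy on its support. By Jensen's inequality,

$$I(\mathbf s_i;\mathbf y_i,\widehat{\mathbf h})\geq\Pr(\mathcal E_i)\sum_{d<b'}\log\frac{p_d}{16a}-b'\log\big(\pi e(1+\mathbb E\|\mathbf w_i\|_2^2)\big).$$

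The sum over $d$ lies in $[0,ra]$. Summing over data groups and using (27) and (32) completes the proof. ■

### F. Proof of Proposition 1

The upper bound follows from Theorem 1 and $\Psi_b\leq b\beta$.

For the lower bound, we use higher-order cancellation in the spirit of [13], with an order that grows with the SNR. Put $r=\lfloor\sqrt P\rfloor$ and $B_0=\lfloor L/r\rfloor$. Use slots with a prefix of length $L-1$ and a window of length $L$. In each slot, send the tones $\sqrt{\rho/B_0}\,e^{j2\pi qt/B_0}$, $0\leq q<B_0$, as separate groups. There are at least $n/(6r)$ groups.

Receive each tone with the window obtained by convolving $r$ copies of $B_0^{-1}1_{\{0,\dots,B_0-1\}}$. This window has length at most $L$ and squared norm at most $1/B_0$.

Put $\chi(f)=\sin^2(\pi B_0f)/(B_0\sin\pi f)^2$. For Doppler index $k$, the power received at tone $q$ from tone $q'$ is

$$\frac\rho{B_0}\,\chi\Big(\frac{q'-q}{B_0}+\frac k{N_o}\Big)^r.$$

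We have $\sum_q\chi(q/B_0+f)=1$ and $1-\chi(k/N_o)\leq(\pi B_0k/N_o)^2/3\leq r^{-2}$. For $r\geq2$, every path therefore gives desired power at least $\rho/(2B_0)$ and interference power at most $\rho r^{-2r}/B_0$.

For large $\rho$, we have $\rho\geq r^{2r}$. Given the support, the desired gain is Gaussian. By (5), each group contributes at least $2r\log r-\log4-\gamma_E$ to $nR$. Thus $R_b^*\geq\frac16\log\log\rho-o(1)$. ■
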